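# Finite-Order Uncertainty Propagation with Uniform Relative Accuracy for Analytic Small-Noise Systems on Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper bounds the relative error of moment closure on matrix Lie groups in all directions at once. We assume a real-analytic drift on a bounded time interval, state-independent noise, a Gaussian initial error, and a small total variance $\delta^2$. We prove that a graded closure of one fixed finite order predicts the root-mean-square error about its computed mean, in every direction, with relative error $O(\delta)$. This holds up to an absolute remainder that is exponentially small in $1/\delta^2$ when fourth moments are bounded. The order and the constants are the same for all initial covariances and all time-varying noise matrices, however degenerate. For group-affine systems they depend only on the group. The order comes from a basis theorem for analytic kernels and is not explicit. For state-independent drift and a known initial state, we show that the second-order formula of Ye, Jayaraman, and Chirikjian has this accuracy exactly when $[x,[x,y]]$ always lies in the span of $x$, $y$, and $[x,y]$. This holds on $SO(3)$ and $SE(2)$ and fails on $SE(3)$.

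**Index Terms**—Uncertainty propagation, matrix Lie group, moment closure, consistency, degenerate diffusion

## I. Introduction

A propagated covariance is normally used through its inverse, for instance in gating and in the normalized estimation error squared (NEES) test [2]. Its thin directions therefore matter most. A formula with a small absolute error can still underestimate the variance in such a direction by an arbitrarily large factor. This paper asks whether finitely many moments can give every direction to a small relative error.

The invariant extended Kalman filter propagates a linearized covariance [3]. Wang and Chirikjian [4] and Barfoot and Furgale [5] add the next terms of the Baker–Campbell–Hausdorff (BCH) series, and [5] exhibits a direction whose variance is missed by linearization. Ye, Jayaraman, and Chirikjian [1] derive the full moment hierarchy for a general drift and close it at second order. They leave the truncation error open, citing the difficulty of the problem [6]. Recently, Zhu [7] has proved absolute remainder estimates for the composition of two poses with a fixed covariance shape, and has shown that the truncated covariance can be indefinite. A closure on the torus is analyzed in [8] under uniform ellipticity.

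The classical remainder estimates for small noise expansions are also absolute [9], [10]. Direction-dependent estimates for diffusions, such as [11], assume a Hörmander condition. We know of no earlier closure bound that is relative in every direction and uniform over degenerate noise.

The main contribution is such a bound, for every analytic drift and small noise. It needs no controllability or bracket condition, and the noise matrix may be any square-integrable function of time. It applies in particular to $\mathbb R^N$ and, for analytic torques, to the rigid body of [1]. The second contribution is a classification of the groups on which the second-order formula of [1] already has this accuracy, for state-independent drift and a known initial state.

The closure in the main theorem is the classical small noise expansion [9], re-centered. A positive semidefinite covariance is obtained in a similar way in [7]. What is new is the estimate, whose proof builds on three known ideas:

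- Noetherianity bounds high-order terms by low-order ones, as in the theory of Bautin ideals [12].
- Polynomial rings are Noetherian up to order-preserving relabeling of the variables [13]–[15]. We prove an analytic version of this.
- A log-determinant controls sums of normalized squares, as in regression theory [16]. We use this to limit cancellation between different orders.

Section II fixes the model. Section III states the general theory, and Section IV gives the classification. Section V shows by examples which restrictions are necessary, and Section VI concludes. The longer proofs are in the Appendix.

## II. Background

### A. Model and notation

Let $G$ be an $N$-dimensional matrix Lie group. We identify its Lie algebra with $\mathbb R^N$ by a fixed basis and write $ad_xy=[x,y]$. The Jacobians of the exponential map are $J_l$ and $J_r$, and $\mathrm{sym}(A)=A+A^T$. We fix a Borel map $\log:G\to\mathbb R^N$ that inverts $\exp$ near the identity, such as the principal logarithm. Dependence on $G$ includes dependence on these choices. The $L^p$ norm of a random variable is $\|\cdot\|_p$.

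We consider the Stratonovich equation

$$dg\,g^{-1}=h(g,t)\,dt+H(t)\circ dW,\qquad g(0)=e^{x_0}g_0,\tag{1}$$

where $x_0\sim\mathcal N(0,P_0)$ is independent of $W$, and $H$ is a deterministic square-integrable $N\times N$ matrix function. Both $P_0$ and $H$ may be singular. We assume that the solution and the noise-free trajectory $\bar g$ from $g_0$ exist on $[0,T]$.

We call the drift *analytic* if $h$ is real-analytic in $(g,t)$ on a neighborhood of the graph of $\bar g$. The noise level at time $t$ is defined by

$$\delta^2=\operatorname{tr}P_0+\int_0^t\operatorname{tr}(HH^T)\,ds.\tag{2}$$

### B. Consistency in every direction

Suppose a method reports a mean $\hat\mu$ and a covariance $\hat\Sigma\succeq0$ at time $t$. Put $x=\log(g(t)\hat\mu^{-1})$ and $\sigma(\xi)=(\xi^T\hat\Sigma\xi)^{1/2}$. We call the pair *$(\varepsilon,\varepsilon')$-consistent* if

$$|\xi^T\mathbb Ex|+\big|\,\|\xi^Tx\|_2-\sigma(\xi)\big|\le\varepsilon\,\sigma(\xi)+\varepsilon'|\xi|\qquad\text{for all }\xi\in\mathbb R^N.\tag{3}$$

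For $\varepsilon=\varepsilon'=0$, this is the definition of the group-theoretic mean and covariance in [1]. As in the NEES test, the error is measured about the reported mean.

## III. Finite-Order Closure for Analytic Drifts

### A. Graded expansion of moments

Replace $(x_0,H)$ by $(\lambda x_0,\lambda H)$. Near the origin, $u=\log(g\bar g^{-1})$ obeys the Itô equation

$$du=\big[J_l^{-1}h(e^u\bar g,t)-J_r^{-1}h(\bar g,t)\big]dt+\lambda J_l^{-1}H\,dW+\frac{\lambda^2}{2}\sum_k\frac{\partial J_l^{-1}}{\partial u^k}HH^TJ_l^{-T}e_k\,dt.\tag{4}$$

Substitute the formal series $u=\sum_{j\ge1}\lambda^ju_j$, with $u(0)=\lambda x_0$, and give $u_j$ the weight $j$. The bracket in (4) vanishes at $u=0$. So the drift of $u_j$ is a polynomial of weight at most $j$, and its diffusion coefficient has weight $j-1$. By Itô's formula, the moments of $(u_1,\dots,u_r)$ of weight at most $2r$ obey a closed, finite, linear system of ordinary differential equations.

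For a small vector $m$, let $\hat x(m)$ be the Taylor polynomial of degree $r$ in $\lambda$ of $\log(e^{u(t)}e^{-m})$, evaluated at $\lambda=1$. It approximates

$$x(m)=\log\big(g(t)\bar g(t)^{-1}e^{-m}\big).$$

The *graded closure of order $r$* is defined by

$$\mathbb E\hat x(\hat m)=0,\qquad\hat\mu=e^{\hat m}\bar g(t),\qquad\hat\Sigma=\mathbb E\big[\hat x(\hat m)\hat x(\hat m)^T\big].\tag{5}$$

It uses only the moments just described, and $\hat\Sigma\succeq0$ by construction. It differs from the truncation in [1] in that terms are discarded by their order in the noise.

### B. Accuracy of the closure

**Theorem 1.** *Let the drift be analytic. There are an integer $r_0\ge1$ and a cube $\mathcal M$ centered at $0$, depending only on $(G,h,g_0,T)$, with the following property. For each $r\ge2r_0$ there are $C,c,\delta_0>0$ such that, for all $t\le T$, $P_0$, and $H$ with $0<\delta\le\delta_0$,*

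$$\big\|\xi^T\big(x(m)-\hat x(m)\big)\big\|_2\le C\delta^{\,r+1-2r_0}\,\|\xi^T\hat x(m)\|_2+C\kappa\,e^{-c/\delta^2}|\xi|\tag{6}$$

*for all $m\in\mathcal M$ and $\xi\in\mathbb R^N$, where $\kappa=1+\|x(m)\|_4$.*

*Moreover, (5) has a unique solution $\hat m\in\mathcal M$. The resulting pair is $(C\delta^{r+1-2r_0},\,C\kappa e^{-c/\delta^2})$-consistent, with $\kappa$ evaluated at $\hat m$.*

*Proof.* See Appendix A. ∎

The factor $\kappa$ accounts for the behavior of the system far from $\bar g$, on which nothing was assumed. It is bounded on a compact group with the principal logarithm.

Whenever $\hat\Sigma\succeq\kappa^2e^{-c/\delta^2}\mathbb I$, the theorem gives, with a larger $C$,

$$(1-C\delta)\hat\Sigma\preceq\mathbb E[xx^T]\preceq(1+C\delta)\hat\Sigma,\qquad\mathbb E[x^T\hat\Sigma^{-1}x]=N+O(\delta).$$

Thus a closure of fixed order resolves exponentially small variances, although its absolute error is in general only a power of $\delta$.

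After inversion of the group variable, the rigid body of [1] has the form (1) on $SO(3)\times\mathbb R^3$. For a given analytic torque, one order therefore serves all small disturbance matrices, including those of deficient or changing rank.

### C. Group-affine systems

Following [3], we call the drift *group-affine* if its flow satisfies $\Phi_s(kg_0)=\psi_s(k)\bar g(s)$ with automorphisms $\psi_s$ of $G$. Every state-independent drift $h(t)$ is of this kind. With $F_s=d\psi_s$, the linearized covariance is

$$P(t)=F_tP_0F_t^T+\int_0^tF_tF_s^{-1}HH^T(F_tF_s^{-1})^T\,ds.\tag{7}$$

**Corollary 1.1.** *For group-affine drifts, Theorem 1 holds with $\delta^2=\operatorname{tr}P(t)$ and without analyticity in time. The integer $r_0$ and the cube $\mathcal M$ depend only on $G$. The constants depend only on $G$ and $r$.*

*Proof.* Fix $t$. The process $k(s)=\psi_t\psi_s^{-1}(g(s)\bar g(s)^{-1})$ solves (1) with zero drift, noise matrix $F_tF_s^{-1}H(s)$, and initial value $e^{F_tx_0}$. Also $k(t)=g(t)\bar g(t)^{-1}$ for every $\lambda$, so $x(m)$ and $\hat x(m)$ are unchanged. Rescale time to $[0,1]$ and apply Theorem 1 with $h=0$. ∎

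The inputs and the horizon thus enter only through the size of $P(t)$.

On $SE(n)$, a change of the unit of length is an automorphism. If the attitude variance is nonzero, the unit can be chosen so that $\delta^2$ is at most twice that variance. So only the attitude uncertainty needs to be small, whatever the distance traveled. In that unit, $\kappa$ is bounded for the principal logarithm. Indeed, for $k=(R,p)$ we have $|x(m)|\le C(1+|R^Tp|)$, and $R^Tp$ is a stochastic integral of the noise with a bounded integrand.

### D. A basis theorem for time-ordered kernels

The integer $r_0$ is supplied by the next result. A *letter* is a pair $z=(\theta,a)\in I\times\mathbb R^n$, where $I=[0,T]$. For $S\subseteq\{1,\dots,p\}$, let $z_S$ be the corresponding subsequence of $(z_1,\dots,z_p)$, in the same order.

**Theorem 2.** *Let $X$ be a compact box. For each $p\ge0$, let $K_p(b;z_1,\dots,z_p)$ be real-analytic on a neighborhood of $X\times(I\times\mathbb R^n)^p$ and linear in each $a_i$. Then there are $r_0\ge1$ and constants $C_p$ such that*

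$$|K_p(b;z_1,\dots,z_p)|\le C_p\sum_{|S|\le r_0}|K_{|S|}(b;z_S)|\prod_{i\notin S}|a_i|\tag{8}$$

*for all $p$, all $b\in X$, and all letters with $\theta_1\le\dots\le\theta_p$.*

*Proof.* See Appendix B. ∎

It is essential that only subsequences occur in (8). The noise acts in temporal order, so kernels with permuted letters need not be controlled by the variance.

## IV. Groups on Which the Second-Order Formula Suffices

Let $h=h(t)$ and $P_0=0$, the model of odometry from a known pose. Let $a_\nu$ be the columns of $H$, and put

$$A_\Sigma=\sum_{i,j}\Sigma_{ij}\,ad_{e_i}ad_{e_j},\qquad w=\frac1{24}\sum_\nu[a_\nu,A_\Sigma a_\nu].$$

Substituting $HH^T=\sum_\nu a_\nu a_\nu^T$ into the second-order formula [1, Thm. 5] gives

$$\begin{aligned}\dot\mu\mu^{-1}&=h+w,\\ \dot\Sigma&=\mathrm{sym}(ad_{h+w/2}\Sigma)+\sum_\nu\Big\{a_\nu a_\nu^T+\tfrac14ad_{a_\nu}\Sigma\,ad_{a_\nu}^T+\tfrac1{12}\mathrm{sym}\big(ad_{a_\nu}^2\Sigma+A_\Sigma a_\nu a_\nu^T\big)\Big\},\end{aligned}\tag{9}$$

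with $\mu(0)=g_0$ and $\Sigma(0)=0$. Its accuracy is decided by the condition

$$[x,[x,y]]\in\operatorname{span}\{x,\,y,\,[x,y]\}\qquad\text{for all }x,y\in\mathbb R^N.\tag{10}$$

**Theorem 3.** *Let the drift be state-independent and let $P_0=0$.*

*(a) If (10) holds, there are $C,c,\delta_0>0$, depending only on $G$, with the following property. For all $h$, $H$, and $t$ with $0<\delta^2=\operatorname{tr}P(t)\le\delta_0^2$, the solution of (9) exists up to time $t$ and is $(C\delta,\,C\kappa e^{-c/\delta^2})$-consistent at that time. Here $\kappa=1+\|x\|_4$.*

*(b) If (10) fails, there are a direction $\xi$ and driftless problems with noise level of order $\rho\to0$ for which, at time $2$,*

$$\mathbb E(\xi^Tx)^2\ge c\rho^{10},\qquad|\xi^T\Sigma\xi|\le C\rho^{12}.$$

*So the formula is overconfident by an unbounded factor at arbitrarily small noise.*

*Proof.* See Appendix C. ∎

Condition (10) is automatic when $x,y,[x,y]$ are linearly dependent. Hence it holds in every dimension $N\le3$, and in particular on $SO(3)$ and $SE(2)$. It also holds on two-step nilpotent groups.

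Write elements with the rotational part first. Then (10) fails on $SE(3)$ for $x=(e_1,e_1)$ and $y=(e_2,0)$. It fails on $SO(3)\times\mathbb R^3$ for $x=(e_1,0)$ and $y=(e_2,e_1)$.

## V. Examples

### A. Smoothness is not enough

On $\mathbb R^2$, start at the origin and take $dx_1=\delta\,dW$ and $dx_2=e^{-1/x_1^2}dt$. At every order, the closure predicts zero mean and variance for $x_2(1)$. Restricting to $|x_1|\ge\sqrt\delta$ shows that $\mathbb Ex_2(1)\ge e^{-C/\delta}$. This violates (6).

### B. Uniformity in the input fails for general drifts

Take $\dot x_1=-x_1^3$ and $\dot x_2=v(t)x_1$, with $x_1(0)=A\sim\mathcal N(0,\delta^2)$ and $x_2(0)=0$. Then $x_1=A(1+2tA^2)^{-1/2}$.

Let $v$ be the Legendre polynomial of degree $p$ on $[0,1]$. The expansion of $x_2(1)$ then begins with a nonzero multiple of $A^{2p+1}$, and every order $r\le2p$ predicts zero variance. So no order serves all inputs with $|v|\le1$, in contrast to Corollary 1.1.

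### C. The exponential remainder is necessary

On the torus $\mathbb R^2/(2\pi\mathbb Z)^2$ with the principal logarithm, take zero drift, noise along $(1,2)$, and $\xi=(2,-1)$. The closure predicts zero variance. Because of wrapping, $|\xi^Tx|=2\pi$ with probability at least $e^{-C/\delta^2}$.

### D. On $SE(3)$ the order is at least eight

Write $se(3)$ as $so(3)$ over the dual numbers, with $\epsilon^2=0$. Apply noise first along the screw $a=(1+\epsilon)e_1$ and then along $b=(1-\epsilon)e_2$. Then $g=e^{Bb}e^{Aa}$ with independent centered Gaussians $A$ and $B$, which we take of equal variance.

Put $u=(1+\epsilon)A/2$, $v=(1-\epsilon)B/2$, and $\cos\omega=\cos u\cos v$. By quaternion multiplication, the third component of $\log g$ is

$$-\frac{2\omega}{\sin\omega}\sin u\sin v=-2uv\Big[1-\tfrac2{45}u^2v^2-\tfrac2{315}u^2v^2(u^2+v^2)+\cdots\Big].$$

Its dual part, the third translational coordinate, begins with $A^3B^3(A^2-B^2)/10080$. By parity $\hat m=0$, so every order $r\le7$ predicts zero variance in this direction. The true variance is at least $c\delta^{16}$.

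Brackets of $a$ and $b$ of length at most four already span $se(3)$. The necessary order is therefore not the bracket depth.

## VI. Conclusion

For an analytic drift and small state-independent noise, a graded closure of fixed finite order is accurate in every direction, up to an exponentially small remainder and uniformly in the shape of the noise. For odometry from a known pose, the second-order formula of [1] has this property exactly on the groups satisfying (10).

Two questions remain open. The proof gives no upper bound on the order, even on $SE(3)$. It also does not decide whether the ungraded truncation of [1] becomes uniformly consistent at some higher order.

## Appendix

### A. Proof of Theorem 1

By homogeneity, let $|\xi|=1$. Constants $C$ may depend on $(G,h,g_0,T,r)$. They never depend on $t$, $P_0$, $H$, $m$, $\xi$, or the parameter $L$ introduced below.

**1) Removing the drift.** Let $\Phi_s$ be the flow of $h$, and write $g(s)=\Phi_s(e^{y_s}g_0)$. Let $V(s,y)$ be the matrix whose columns are the right-invariant basis fields in these coordinates. Choose cubes $Y$ and $\mathcal M$ about $0$ so small that $V$ and

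$$f(y)=\xi^T\log\big(\Phi_t(e^yg_0)\,\bar g(t)^{-1}e^{-m}\big)$$

are analytic for $s\in I$ and

$$b=(y,\xi,t,m)\in X=Y\times[-1,1]^N\times I\times\mathcal M.$$

To a letter $z=(\theta,a)$, with $a=(a',a'')\in\mathbb R^{2N}$, attach the vector field $V_z=(a'+V(\theta,y)a'')\cdot\nabla_y$. Define

$$K_p(y;z_1,\dots,z_p)=V_{z_1}\cdots V_{z_p}f(y).$$

Let $r_0$ be given by Theorem 2 for these kernels.

Extend $W$ to $[-1,0]$ so that $x_0=P_0^{1/2}(W(0)-W(-1))$. To each $(s,\nu)\in[-1,t]\times\{1,\dots,N\}$ assign the letter with $\theta=\max(s,0)$ and

$$a=\delta^{-1}(P_0^{1/2}e_\nu,\,0)\quad(s<0),\qquad a=\delta^{-1}(0,\,H(s)e_\nu)\quad(s\ge0).$$

We also write $z$ for the pair $(s,\nu)$. The symbol $\int dz$ means integration in $s$ and summation over $\nu$, so $\int|a|^2dz=1$.

Start from $y_{-1}=0$, and let $\tau$ be the exit time from $Y$. Before $\tau$, every smooth $\varphi$ satisfies

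$$d\varphi(y_s)=\delta\sum_\nu V_z\varphi\,dW^\nu+\frac{\delta^2}2\sum_\nu V_z^2\varphi\,ds.\tag{11}$$

The quadratic variation and the total drift of the stopped process are $O(\delta^2)$. For small $\delta$, the exponential martingale inequality gives $\mathbb P(\tau\le t)\le Ce^{-c'/\delta^2}$.

**2) The expansion.** For $\gamma\in\{1,2\}^l$, let $|\gamma|=\sum\gamma_i$, and let $d(\gamma)$ be the number of entries equal to $2$. Given a function $k$ of $|\gamma|$ letters, evaluate it with $z_i$ repeated $\gamma_i$ times, for $s_1<\dots<s_l<s_{l+1}=t$. We use two operations on $k$:

- $I_\gamma[k]$ is the iterated integral, against $dW^{\nu_i}(s_i)$ if $\gamma_i=1$ and against $\frac12dz_i$ if $\gamma_i=2$.
- $\|k\|_\gamma$ is obtained by taking, for $i=1,\dots,l$ in turn, the norm in $z_i$ over $s_i<s_{i+1}$. This norm is $L^2$ if $\gamma_i=1$ and $L^1$ if $\gamma_i=2$.

If $k$ is random and known at time $s_1$, the Itô isometry and Minkowski's inequality give $\|I_\gamma[k]\|_2\le\big\|\,\|k\|_2\,\big\|_\gamma$.

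Iterating (11) gives, on $\{\tau>t\}$,

$$f(y_t)=F+\sum_{|\gamma|-\gamma_1\le r<|\gamma|}\delta^{|\gamma|}I_\gamma\big[1_{s_1<\tau}K_{|\gamma|}(y_{s_1};\cdot)\big],\qquad F=\sum_{|\gamma|\le r}\delta^{|\gamma|}I_\gamma\big[K_{|\gamma|}(0;\cdot)\big].\tag{12}$$

Itô's formula holds coefficientwise for formal series in $\lambda$. The same iteration, with $\lambda\delta$ in place of $\delta$, therefore shows that $F=\xi^T\hat x(m)$.

Define the envelope

$$\bar K_p(z_1,\dots,z_p)=\sup_{s\le s_1}\|K_p(y_{s\wedge\tau};z_1,\dots,z_p)\|_2,$$

with $s_1=t$ when $p=0$. Let $\alpha_p$ and $\bar\alpha_p$ be the $L^2$ norms of $K_p(0;\cdot)$ and $\bar K_p$ over $s_1<\dots<s_p$. They are finite, since $|K_p|\le C_p\prod|a_i|$. Put

$$\alpha=\max_{p\le r_0}\alpha_p,\qquad\bar\alpha=\max_{p\le r_0}\bar\alpha_p.$$

**3) Repeated letters.** The Itô corrections evaluate kernels on diagonals, which $L^2$ norms do not control directly. The next two lemmas control them with a logarithmic loss. Let $L\ge1$ and $\eta=e^{-L}$.

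**Lemma 1.** *Let $D$ be a complex neighborhood of $I$. For each $v\le t$ there is a weight $\omega_v\ge0$ with $\int_{s<v}\omega_v\,dz\le CL^2$ and the following property. Suppose $\beta(z)=B(\theta)^Ta$, where $B$ is holomorphic on $D$, real on $I$, and bounded by $M$. Then, for $s<v$,*

$$\beta(z)^2\le\omega_v(z)\Big(CM^2\eta^2+\int_{s<s'<v}\beta(z')^2\,dz'\Big).\tag{13}$$

*In particular $|a|^2\le C\omega_v(z)$. The constant depends only on $D$, $T$, and $N$.*

*Proof.* Let $T_k$ be the Chebyshev polynomials of $I$. The Chebyshev coefficients of $B$ are at most $CM\varrho^{2k}$, with $\varrho<1$ depending on $D$. Hence $\beta(z)=\langle\tilde\beta,e(z)\rangle$, where

$$e(z)=(\varrho^kT_k(\theta)\,a)_{k\ge0}\in\ell^2,\qquad|\tilde\beta|\le CM.$$

Put

$$Q(s)=\eta^2\mathbb I+\int_{s<s'<v}e\,e^T\,dz',\qquad\omega_v(z)=e(z)^TQ(s)^{-1}e(z).$$

The Cauchy–Schwarz inequality gives $\beta(z)^2\le\omega_v(z)\,\tilde\beta^TQ(s)\tilde\beta$, which is (13).

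The operator $\eta^{-2}Q-\mathbb I$ is of trace class, and

$$\sum_\nu\omega_v=-\frac d{ds}\log\det(\eta^{-2}Q).$$

By Hadamard's inequality,

$$\int_{s<v}\omega_v\,dz\le2N\sum_{k\ge0}\log(1+\eta^{-2}\varrho^{2k})\le CL^2.$$

The bound on $|a|^2$ follows by taking the coordinates of $a$ for $\beta$. ∎

**Lemma 2.** *For $|\gamma|\le r+2$ and $d_*=\min(d(\gamma),\,r_0/2)$,*

$$\|K_{|\gamma|}(0;\cdot)\|_\gamma\le CL^{d_*}(\alpha+\eta),\qquad\|\bar K_{|\gamma|}\|_\gamma\le CL^{d_*}(\bar\alpha+\eta).\tag{14}$$

*Proof.* By the triangle inequality, it suffices to treat one term on the right of (8). Call an index $i$ *full* if $\gamma_i=2$ and both copies of $z_i$ belong to $S$. Call it *absent* if no copy does. At most $d_*$ indices are full.

As a function of any one time variable, $K_{|S|}$ extends holomorphically to a fixed neighborhood $D$. It is bounded there by $C$ times the product of the norms of its vector arguments.

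Apply (13), with $v=s_{i+1}$, to the second copy of each full index in turn. Using $|a|^2\le C\omega_v$ in the terms containing $\eta$, we bound the square of our term by $C\chi^2\prod_{\gamma_i=2}w_i$. Here $w_i=\omega_{s_{i+1}}(z_i)$ for full indices, $w_i=|a_i|^2$ otherwise, and

$$\chi^2=\prod_{i\text{ absent}}|a_i|^2\int K_{|S|}^2\,dz'+\eta^2\prod_{i=1}^l|a_i|^2.$$

In the integral, the second copy of each full index is a new letter ranging over $(s_i,s_{i+1})$. The arguments of $K_{|S|}$ are now separate variables in temporal order. Hence the integral of $\chi^2$ over $s_1<\dots<s_l$ is at most $\alpha_{|S|}^2+\eta^2$.

Compute $\|\cdot\|_\gamma$ from the inside out. At each $L^1$ step, Cauchy–Schwarz removes the factor $w_i^{1/2}$ and leaves an $L^2$ norm. This costs $CL$ for a full index and at most $1$ otherwise. The first bound follows.

For the second bound, apply the same pointwise inequalities at $y_{s\wedge\tau}$, then take expectations and the supremum over $s\le s_1$. The first letter of a subsequence is no earlier than $s_1$, so the resulting terms are bounded by their envelopes. ∎

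**4) Three estimates.** Set $L=c/\delta^2$. We first choose $c\in(0,1)$ small, and then $\delta_0$ small.

*The envelopes are controlled by their initial values.* Apply (11) to $K_p$ for $p\le r_0$, and use (14):

$$\bar\alpha_p\le\alpha_p+\delta\|\bar K_{p+1}\|_{(1,\dots,1)}+\delta^2\|\bar K_{p+2}\|_{(2,1,\dots,1)}\le\alpha+C(\delta+c)(\bar\alpha+\eta).$$

Absorbing the last term gives

$$\bar\alpha\le2\alpha+\eta.\tag{15}$$

*The initial values are controlled by $F$.* By stochastic Fubini, $I_\gamma[K_{|\gamma|}(0;\cdot)]$ lies in the Wiener chaos whose order is the number of entries of $\gamma$ equal to $1$. Project $F$ on the chaos of order $p\le r_0$. The term with $d(\gamma)=0$ has norm exactly $\delta^p\alpha_p$. By (14), a term with $d(\gamma)=d\ge1$ has norm at most

$$C\delta^{p+2d}L^d(\alpha+\eta)\le Cc\,\delta^p(\alpha+\eta).$$

Thus $\alpha_p\le\delta^{-p}\|F\|_2+Cc(\alpha+\eta)$. For small $c$, this gives

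$$\alpha\le2\delta^{-r_0}\|F\|_2+\eta.\tag{16}$$

*The remainder is relatively small.* Combining (12) and (14)–(16),

$$\|(f(y_t)-F)1_{\tau>t}\|_2\le C\delta^{r+1}L^{r_0/2}(\bar\alpha+\eta)\le C\delta^{\,r+1-2r_0}\|F\|_2+C\eta.$$

**5) Conclusion.** On $\{\tau>t\}$ we have $f(y_t)=\xi^Tx(m)$. On the complement, Hölder's inequality bounds the error by

$$\big(\|x(m)\|_4+\|F\|_4\big)\,\mathbb P(\tau\le t)^{1/4}.$$

Here $\|F\|_4\le C$ by Gaussian hypercontractivity. After decreasing the constant in the exponent, this proves (6).

By (12), $m+\mathbb E\hat x(m)$ and its first derivatives in $m$ are $O(\delta^2)$. For small $\delta$ this map is a contraction of $\mathcal M$, and its unique fixed point is $\hat m$. Since $\mathbb E\hat x(\hat m)=0$ and $\|\xi^T\hat x(\hat m)\|_2=\sigma(\xi)$, inequality (6) implies (3). ∎

### B. Proof of Theorem 2

For a compact box $Z$, let $\mathcal A(Z)$ be the ring of functions that are real-analytic near $Z$. We use three standard facts.

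**(F1)** The ring $\mathcal A(Z)$ is a Noetherian domain [17], and its maximal ideals correspond to the points of $Z$. By Krull's intersection theorem, a function belongs to an ideal localized at a point if it agrees there, to every finite order, with elements of that localized ideal. It belongs to the ideal itself if this holds at every point.

**(F2)** A set is well-quasi-ordered (wqo) if every infinite sequence in it has a nondecreasing infinite subsequence. Finite products of wqo sets are wqo. If $\mathcal W$ is wqo, then so is the set $\mathcal W^*$ of finite words [18]. Here one word *embeds* in another if an increasing map of positions sends each symbol to a symbol at least as large. A wqo set has no infinite strictly decreasing chain of downward-closed subsets.

**(F3)** For $U\in\mathcal A(Z\times I)$ there is $d$ such that each $U(q,\cdot)$ either vanishes identically or has fewer than $d$ zeros in $I$ [19].

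Applying (F3) to one coordinate at a time gives the following. For $U\in\mathcal A(Z\times I^k)$ there is $d$ such that $U(q,\cdot)$ vanishes identically whenever it vanishes on a product of $k$ sets of $d$ points each.

We also need a consequence of (F2). Call a sequence of words $(u_p)$ *repetitive* if every power of every $u_j$ embeds in $u_p$ for all large $p$. This property passes to subsequences.

**Lemma 3.** *Every infinite sequence of words over a wqo set has a subsequence with factorizations*

$$w_p=u_p^0\,\ell_p^1\,u_p^1\cdots\ell_p^e\,u_p^e,$$

*where $e$ is fixed, each $(\ell^i_p)_p$ is a nondecreasing sequence of symbols, and each $(u^i_p)_p$ is repetitive.*

*Proof.* Use well-founded induction on the downward closure $\mathcal D$ of the sequence. We may assume that the sequence is nondecreasing. If $\mathcal D$ is closed under concatenation, the sequence is repetitive.

Otherwise there are $u,v\in\mathcal D$ with $uv\notin\mathcal D$. For large $p$, write $w_p=w_p'\ell_pw_p''$, where $w_p'\ell_p$ is the shortest prefix in which $u$ embeds. Then $u$ does not embed in $w_p'$, and $v$ does not embed in $w_p''$. So both sequences have downward closures strictly smaller than $\mathcal D$. Apply the induction hypothesis to them in turn, and pass to a subsequence on which $\ell_p$ is nondecreasing. ∎

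**1) Reduction to ideal membership.** Let $Z_p=X\times(I\times[-1,1]^n)^p$. Let $\mathfrak a_p\subset\mathcal A(Z_p)$ be the ideal generated by the functions $K_{|S|}(b;z_S)$, where $S$ runs over the proper subsets. Call a point of $Z_p$ *bad* if its times are nondecreasing, all $a_i=0$, and $K_p$ is not in the localization of $\mathfrak a_p$ there.

Suppose $Z_p$ has no bad point. By compactness,

$$|K_p|\le C\sum_{S\text{ proper}}|K_{|S|}(b;z_S)|$$

for all nondecreasing times and all sufficiently small $a_i$. Rescaling each $a_i$ and using multilinearity inserts the factors $\prod_{i\notin S}|a_i|$ and removes the restriction on size.

If only finitely many $Z_p$ have bad points, (8) follows by induction on $p$. So assume that infinitely many do, and fix one bad point for each such $p$. We derive a contradiction.

**2) Leading terms.** At the bad point, group the positions into clusters of equal times. Let $s=(s_1,\dots,s_l)$ be the time variables of the first members of the clusters. Their values at the point are distinct. The remaining coordinates, denoted $v$, are the $a_i$ and, for each later member of a cluster, its time minus the time of the first member.

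Let $R_p$ be the localization of $\mathcal A(X\times I^l)$ at the point. Expand functions in powers of $v$, with coefficients in $R_p$. Order the monomials first by degree and then lexicographically, with the variables ordered by position.

For a localized ideal $\mathfrak a$, let $\mathrm{in}_w\mathfrak a\subset R_p$ consist of the coefficients of $v^w$ in those elements of $\mathfrak a$ whose earlier coefficients vanish. It is an ideal.

Suppose $\mathfrak a_p$ and $\mathfrak a_p+(K_p)$ had the same $\mathrm{in}_w$ for all $w$. Successive subtraction would then approximate $K_p$ to every order by elements of the localized $\mathfrak a_p$. By (F1), the point would not be bad. So some element of the localized $\mathfrak a_p+(K_p)$ has the form

$$\psi_p=\phi_p(b,s)\,v^{w_p}+\text{later monomials},\qquad\phi_p\notin\mathfrak j_p:=\mathrm{in}_{w_p}\mathfrak a_p.\tag{17}$$

Clearing a denominator multiplies $\phi_p$ by a unit. We may therefore assume that $\psi_p\in\mathfrak a_p+(K_p)$ globally, so that $\phi_p\in\mathcal A(X\times I^l)$.

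Regard $w_p$ as a word of length $l$ over the wqo set $\mathbb N^n\times(\mathbb N^{n+1})^*$. Each symbol records the exponents of the first member of a cluster, followed by those of its other members.

Suppose $j<p$ and $\iota$ embeds $w_j$ in $w_p$. This induces an increasing injection of positions that maps clusters into clusters and first members to first members. Substitute the corresponding letters in $\psi_j$. The result lies in $\mathfrak a_p$, because it involves only kernels of length at most $j$. The substitution preserves the monomial order, and its leading monomial divides $v^{w_p}$. Multiplying by the quotient gives

$$\phi_j(b,s_\iota)\in\mathfrak j_p.\tag{18}$$

**3) Separating the variables.** Pass to the subsequence of Lemma 3. Let $q$ consist of $b$ and the times of the $e$ distinguished symbols, so that $q\in X'=X\times I^e$. Let $s'$ denote the other cluster times.

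Define $\mathfrak c_p\subset\mathcal A(X')$ to be the ideal generated by the functions $\phi_p(\cdot,s')$, for all constant values of $s'$. Then there is a finite representation

$$\phi_p(q,s')=\sum_ic_i(q)\,U_i(q,s'),\qquad c_i\in\mathfrak c_p,\quad U_i\text{ analytic}.\tag{19}$$

To see this, fix a point $q_0$ and a finite order. The jet of $\phi_p(\cdot,s')$ at $q_0$ lies in the finite-dimensional space of jets of $\mathfrak c_p$, with coordinates analytic in $s'$. So (19) holds to every finite order at every point, and (F1) applies.

Since $\mathcal A(X')$ is Noetherian, there is $J$ such that

$$\mathfrak c_p\subset\sum_{j\le J}\mathfrak c_j\qquad\text{for all }p\text{ in the subsequence}.\tag{20}$$

**4) Using many embeddings.** Fix $j\le J$. We claim that $\mathfrak c_jR_p\subset\mathfrak j_p$ for all large $p$.

Take the representation (19) of $\phi_j$. Choose $d$ by (F3) for the family $\sum_i\lambda_iU_i(q,\cdot)$, with $q\in X'$ and $|\lambda_i|\le1$.

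By repetitiveness, for large $p$ the word $w_j$, with each undistinguished symbol repeated $d$ times, embeds in $w_p$ so that the distinguished symbols match. Each undistinguished symbol can thus be sent independently to any of $d$ clusters. Let $(q^*,s^*)$ be the coordinates of the bad point. The cluster times are distinct, so the values $s'^*_\iota$ for these embeddings form a product of sets of $d$ points.

Let $\mathcal C=\mathfrak c_jR_p$, and let $\mathfrak m$ be the maximal ideal of $R_p$. By (19), each $\phi_j(q,s'_\iota)$ belongs to $\mathcal C$. Suppose a linear functional $\Lambda$ on $\mathcal C/\mathfrak m\mathcal C$ vanishes on all of them. Then the function

$$s'\longmapsto\sum_i\Lambda(c_i)\,U_i(q^*,s')=\Lambda\big(\phi_j(\cdot,s')\big)$$

vanishes on that product, and hence identically. So $\Lambda$ vanishes on a set of generators of $\mathcal C$, and $\Lambda=0$.

By Nakayama's lemma, the functions $\phi_j(q,s'_\iota)$ generate $\mathcal C$. The claim now follows from (18).

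For large $p$, relations (19) and (20) then give $\phi_p\in\mathfrak j_p$. This contradicts (17). ∎

### C. Proof of Theorem 3

**1) Reduction of brackets.** Assume (10). We may take $N\ge2$ in this step, since otherwise all brackets vanish.

For $x\ne0$, every vector of $\mathbb R^N/\mathbb Rx$ is annihilated by a monic quadratic polynomial in $ad_x$. So the minimal polynomial of $ad_x$ on this quotient has degree at most two. Equivalently, the three maps $y\mapsto x\wedge ad_x^iy$, for $i=0,1,2$, are linearly dependent.

This is a determinantal condition, so it also holds over the field of rational functions in $x$. Over that field, the minimal polynomial on the quotient divides the characteristic polynomial of $ad_x$. By Gauss's lemma, its coefficients are polynomials. Therefore

$$[x,[x,y]]=c_1(x)[x,y]+c_2(x)\,y+c_3(x,y)\,x,\tag{21}$$

with $c_1,c_2$ polynomial and $c_3$ rational. Every $c_3x_i$ is a polynomial, so $c_3$ is one as well. Keeping the terms of degree two in $x$, we may take $c_1$ linear, $c_2$ quadratic, and $c_3$ bilinear.

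Call a trilinear expression *reduced* if each of its terms has one of two forms:

- one argument times a bilinear form in the other two;
- the bracket of two arguments times a linear form in the third.

Polarizing (21) shows that $[u,[v,w]]$ is alternating modulo reduced expressions. The Jacobi identity then shows that $3[u,[v,w]]$ is reduced. By induction, every multilinear Lie monomial is a combination of its arguments and their pairwise brackets, with coefficients multilinear in the other arguments.

**2) A norm adapted to the noise.** The transformation in Corollary 1.1 is here $k(s)=\bar g(t)\bar g(s)^{-1}g(s)\bar g(t)^{-1}$. Apply it also to $\mu$, and transform $\Sigma$ and $H$ by $Ad(\bar g(t)\bar g(s)^{-1})$. Since (9) is built from brackets, it becomes (9) with $h=0$. At time $t$, the error and the covariance are unchanged.

So assume that $h=0$ and that $g_0$ is the identity. Let $a$ now denote the unnormalized columns of $H$, so that $\int|a|^2dz=\delta^2$. Define

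$$\Gamma=\int aa^T\,dz+\frac14\iint_{s_1<s_2}[a_1,a_2][a_1,a_2]^T\,dz_1dz_2.$$

On the range $\mathfrak h$ of $\Gamma$, let $|u|_\Gamma=(u^T\Gamma^{-1}u)^{1/2}$. Then $a\in\mathfrak h$ almost everywhere, and

$$|u|\le C\delta|u|_\Gamma,\qquad\int|a|_\Gamma^2\,dz\le N.$$

A vector with $|u|_\Gamma\le1$ can be written as $\int\varphi\,a+\frac12\iint\varphi'\,[a_1,a_2]$, where $\varphi$ and $\varphi'$ have $L^2$ norm at most one. For two such vectors $u$ and $v$, Cauchy–Schwarz bounds $|\xi^T[u,v]|$ by the $L^2$ norms of $\xi^T$ applied to Lie monomials in two, three, or four letters. By step 1, these norms are at most $C(\xi^T\Gamma\xi)^{1/2}$.

Hence $\mathfrak h$ is a subalgebra. Using step 1 once more for the second inequality, we obtain

$$|[u,v]|_\Gamma\le C|u|_\Gamma|v|_\Gamma,\qquad|[u,[v,w]]|_\Gamma\le C\delta\,|u|_\Gamma|v|_\Gamma|w|_\Gamma.\tag{22}$$

In the next two steps, we work in a basis of $\mathfrak h$ that is orthonormal for $|\cdot|_\Gamma$. In this basis $\Gamma=\mathbb I$.

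**3) The computed quantities.** Equation (9) preserves tensors supported on $\mathfrak h$. By (22), it reads

$$\dot\Sigma=\sum_\nu\Big(a_\nu a_\nu^T+\tfrac14ad_{a_\nu}\Sigma\,ad_{a_\nu}^T\Big)+O\Big(\delta\,\big(\|\Sigma\|+\|\Sigma\|^2\big)\sum_\nu|a_\nu|_\Gamma^2\Big).$$

For small $\delta$, Gronwall's inequality and a continuity argument give existence up to time $t$, with $\|\Sigma\|\le C$.

Substitute the integral equation into itself once. Terms containing two nested $ad$ operators are $O(\delta)$ by (22). Hence $\Sigma(t)=\Gamma+O(\delta)$, that is,

$$(1-C\delta)\Gamma\preceq\Sigma(t)\preceq(1+C\delta)\Gamma.\tag{23}$$

The vector $w$ in (9) satisfies $\int|w|_\Gamma\,ds\le C\delta$. So $\mu(t)=e^m$ with $|m|_\Gamma\le C\delta$. In particular $m\in\mathcal M$ for small $\delta$.

**4) The true error.** Take $r=2r_0$, with $r_0$ the integer for zero drift. By (12), the kernels of $\hat x(m)$ are the parts of $\log(e^{a_p}\cdots e^{a_1}e^{-m})$ that are multilinear in the $a_i$.

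By (22), the BCH series on $\mathfrak h$ converges on a ball of uniform radius. Replacing $m$ by $0$ therefore changes each kernel by $O(\delta\prod|a_i|_\Gamma)$.

At $m=0$, the kernels of length $0$, $1$, and $2$ are $0$, $a_1$, and $\frac12[a_2,a_1]$. The longer kernels are Lie polynomials, and are $O(\delta\prod|a_i|_\Gamma)$ by (22). Since $[a,a]=0$ and $\int|a|_\Gamma^2\,dz\le N$, we obtain

$$\hat x(m)=\int a\,dW+\frac12\iint_{s_1<s_2}[a_2,a_1]\,dW\,dW+O(\delta)$$

in mean square, for the norm $|\cdot|_\Gamma$.

The sum of the two integrals has mean zero and covariance exactly $\Gamma$. Combining this with (23), and with (6) for this $m$, proves part (a).

**5) Necessity.** Suppose (10) fails for a pair $a,b$. Choose $\xi$ orthogonal to $a$, $b$, and $[a,b]$, with $\xi^T[a,[a,b]]=1$. Start at the identity with zero drift. Let $H$ have one nonzero column, equal to $\rho a$ on $[0,1]$ and to $\rho^3b$ on $[1,2]$.

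On $[0,1]$, all bracket terms in (9) vanish. So $\mu(1)$ is the identity and $\Sigma(1)=\rho^2aa^T$.

On $[1,2]$, the right side of the covariance equation is $\rho^6\Psi(\Sigma)$ for a fixed polynomial map $\Psi$. Every term of $\xi^T\Psi(\rho^2aa^T)\xi$ contains a factor $\xi^Ta$, $\xi^Tb$, or $\xi^T[a,b]$, and so vanishes. Therefore

$$\xi^T\Sigma(2)\xi=O(\rho^{12}),\qquad\log\mu(2)=O(\rho^6).$$

The true state is $g(2)=e^{Bb}e^{Aa}$, with independent $A\sim\mathcal N(0,\rho^2)$ and $B\sim\mathcal N(0,\rho^6)$. The event $\{\rho\le A\le2\rho,\ \rho^3\le B\le2\rho^3\}$ has a fixed positive probability. On it, the BCH formula gives

$$\xi^Tx=\tfrac1{12}A^2B+O(\rho^6)\ge c\rho^5.$$

Hence $\mathbb E(\xi^Tx)^2\ge c\rho^{10}$, which proves part (b). ∎

## References

[1] J. Ye, A. S. Jayaraman, and G. S. Chirikjian, "Uncertainty propagation on unimodular matrix Lie groups," arXiv:2312.03348, 2023.

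[2] Y. Bar-Shalom, X. R. Li, and T. Kirubarajan, *Estimation with Applications to Tracking and Navigation*. Wiley, 2001.

[3] A. Barrau and S. Bonnabel, "The invariant extended Kalman filter as a stable observer," *IEEE Trans. Autom. Control*, vol. 62, no. 4, 2017.

[4] Y. Wang and G. S. Chirikjian, "Nonparametric second-order theory of error propagation on motion groups," *Int. J. Robot. Res.*, vol. 27, 2008.

[5] T. D. Barfoot and P. T. Furgale, "Associating uncertainty with three-dimensional poses for use in estimation problems," *IEEE Trans. Robot.*, vol. 30, no. 3, 2014.

[6] C. Kuehn, "Moment closure—a brief review," in *Control of Self-Organizing Nonlinear Systems*. Springer, 2016.

[7] X. M. C. Zhu, "Higher-order uncertainty propagation for correlated poses on matrix Lie groups," arXiv:2612.08074, 2026.

[8] "Convergence analysis of a recursive polynomial chaos moment closure for stochastic differential equations on the torus," arXiv:2612.30245, 2026.

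[9] C. W. Gardiner, *Handbook of Stochastic Methods*. Springer, 1985.

[10] F. Castell, "Asymptotic expansion of stochastic flows," *Probab. Theory Relat. Fields*, vol. 96, 1993.

[11] V. Bally, L. Caramellino, and P. Pigato, "Tube estimates for diffusions under a local strong Hörmander condition," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 55, 2019.

[12] J.-P. Françoise and Y. Yomdin, "Bernstein inequalities and applications to analytic geometry and differential equations," *J. Funct. Anal.*, vol. 146, 1997.

[13] D. E. Cohen, "On the laws of a metabelian variety," *J. Algebra*, vol. 5, 1967.

[14] C. J. Hillar and S. Sullivant, "Finite Gröbner bases in infinite dimensional polynomial rings and applications," *Adv. Math.*, vol. 229, 2012.

[15] U. Nagel and T. Römer, "FI- and OI-modules with varying coefficients," *J. Algebra*, vol. 535, 2019.

[16] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, 1982.

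[17] J. Frisch, "Points de platitude d'un morphisme d'espaces analytiques complexes," *Invent. Math.*, vol. 4, 1967.

[18] G. Higman, "Ordering by divisibility in abstract algebras," *Proc. London Math. Soc.* (3), vol. 2, 1952.

[19] L. van den Dries, "A generalization of the Tarski–Seidenberg theorem, and some nondefinability results," *Bull. Amer. Math. Soc.*, vol. 15, 1986.
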